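\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\rem}[1]{\medskip\noindent\textsc{Remark #1.}}
\newcommand{\fin}{\hfill$\Box$\medskip}
\title{Optimal rates and optimal designs in the stratified Cox model with few stratum labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the stratified proportional intensity model, each of $K$ strata has its own unspecified baseline intensity. We study a randomized trial with $n$ subjects and $d$ dose levels in which the stratum can be ascertained for only $N$ subjects. We find the minimax rate for the regression parameter, over all estimators and all sequential rules for choosing these subjects, for every $n$, $N$, $d$ and $K$. For two arms it is $n^{-1/3}N^{-1/6}$, whereas a random choice gives $\min\{n^{-1/3},(nN)^{-1/4}\}$ and a complete-case analysis gives $N^{-1/2}$. Uniformly root-$n$ consistent estimation without any label is possible if and only if $d\ge 2K$. For $N/n\to0$ and $d\le K$, we construct asymptotically normal estimators with explicit variances. Under random labelling they are efficient, and the information is a fractional power of the sampling fraction. When the stratum frequencies are known and $d\le5$, we also find a design that attains the best constant. For two arms it labels only early failures, with a probability proportional to the Epanechnikov kernel.
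\end{abstract}

\section{Introduction}

This article asks how accurately a treatment effect can be estimated in the stratified proportional intensity model when the stratum can be ascertained for only a few subjects, and which subjects these should be.

In this extension of the model of Cox (1972), a subject with covariate $X$ in stratum $S=k$ fails with intensity
\begin{equation}\label{model}
\lambda_k(t)\exp(\beta X),\qquad k=1,\ldots,K,
\end{equation}
where the functions $\lambda_k$ are unknown and unrelated. If every stratum label is available, $\beta$ is estimated by the stratified partial likelihood (Andersen et al., 1993).

Labels may however be expensive, as when the stratum is a histological stage that requires a biopsy. Dupuy and Leconte (2009) showed that regression calibration is asymptotically biased when some labels are missing. Detais and Dupuy (2008), whose paper is our starting point, proposed a nonparametric maximum likelihood method and studied it when a fixed positive fraction of each stratum is labelled. A fixed sampling fraction also underlies the general theory of missing covariates and two-phase sampling (Robins et al., 1994; Nan et al., 2004; Breslow and Wellner, 2007), including the optimal designs that Tao et al.\ (2020) derived for effects close to zero.

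The more expensive a label is, the less suitable that framework becomes. In the semi-supervised problems studied by Kallus and Mao (2020) and Zhang et al.\ (2021), where $N$ of $n$ subjects are labelled and $N/n\to0$, the unlabelled subjects improve the variance but the rate is governed by $N$. In a regular parametric mixture, at the other extreme, the unlabelled subjects already give the rate $n^{-1/2}$ (Castelli and Cover, 1996). We show that model (\ref{model}) in general follows neither pattern.

We consider a randomized $X$. Randomization does not make the strata ignorable, because high-risk strata are depleted at different speeds in different arms (Gail et al., 1984; Aalen et al., 2015). Stensrud (2017) corrects this bias with external twin data under a parametric frailty law. When $N=0$ and the $\lambda_k$ are proportional, (\ref{model}) is a mixed proportional hazards model, which can be identified and estimated from short durations (Elbers and Ridder, 1982; Horowitz, 1999; Ridder and Woutersen, 2003). Such proportionality is the assumption that stratification is meant to avoid.

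Our first result gives the minimax rate over all estimators and all sequential ways of spending $N$ labels. If $X$ takes $d$ values, it is
\[
n^{-1/2}\Bigl(\frac n{N+1}\Bigr)^{1/(4d-2)}\quad\mbox{if } d<2K,
\qquad\qquad n^{-1/2}\quad\mbox{if } d\ge 2K.
\]
For $d\le K$ we also find the rate under random labelling, which can be polynomially slower. We then obtain exact constants. In a two-arm trial with random labelling, the efficient variance is
\begin{equation}\label{twoarm}
\frac{\pi\,\sigma\,|\sinh(\beta/2)|}{\mu\,\sqrt{q_1q_2\,nN}} .
\end{equation}
Here $q_1,q_2$ are the allocation probabilities, $\mu$ is the mean of $\lambda_S(0)$, and $\sigma$ is the standard deviation of $\lambda_S(0)$ among the earliest failures. Finally we identify an optimal design. To our knowledge these rates, constants and designs are new.

The use of short durations is borrowed from the mixed proportional hazards literature, and inverse probability weighting from the missing data literature. Matching the moments of two finite mixtures is a standard source of lower bounds (Heinrich and Kahn, 2018; Wu and Yang, 2020). Here the matching has to hold along whole survival curves, and it has to remain undetectable whichever subjects are labelled. We do not use the results of Detais and Dupuy (2008).

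Section \ref{data} sets out the data and the assumptions. Section \ref{rates} constructs a minimum distance estimator and gives the minimax rates. Section \ref{asymp} treats asymptotic normality, variance estimation, efficiency and the optimal design. Section \ref{disc} discusses the scope of the results. The Appendix contains the proofs.

\section{Data structure and model assumptions}\label{data}

The dose $X$ takes the values $0=x_1<\cdots<x_d$, and the stratum $S$ takes the values $1,\ldots,K$ with probabilities $p=(p_1,\ldots,p_K)$. The integers $d\ge2$ and $K\ge2$ are fixed. Given $(X,S)$, the failure time $T^0$ has intensity (\ref{model}). It is censored by a time $T^c$ and by the end of the study $\tau<\infty$. We put $T=\min(T^0,T^c,\tau)$, $\Delta=1\{T^0\le\min(T^c,\tau)\}$ and $\mathcal O=(T,\Delta,X)$. The pairs $(\mathcal O_i,S_i)$, $i=1,\ldots,n$, are i.i.d., and the parameter is $\theta=(\beta,p,\lambda_1,\ldots,\lambda_K)$. We assume the following.
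\begin{description}
\item[(a)] $X$ is independent of $S$, and the probabilities $q_j=\Pb(X=x_j)$ are positive and known.
\item[(b)] $T^c$ is independent of $(T^0,S)$ given $X$. The functions $G_j(t)=\Pb(T^c\ge t\mid X=x_j)$ are continuous and positive on $[0,\tau]$ and do not depend on $\theta$. They need not be known.
\item[(c)] $\theta$ belongs to the set $\Theta$ defined by $\beta\in\mathcal B$, $p_k\ge p_*$, and $\lambda_k$ measurable with $1/M\le\lambda_k\le M$. Here $0<p_*<1/K$, $M>1$, and $\mathcal B$ is a compact interval with nonempty interior. If $d\ge3$, then $0\notin\mathcal B$.
\end{description}

All the $\mathcal O_i$ are observed. A \emph{design} then reveals labels $S_i$ one at a time. The choice of the next subject, and the decision to stop, may depend on $\mathcal O_1,\ldots,\mathcal O_n$, on the labels already seen, and on independent randomization. A design has \emph{budget} $N\in[0,n]$ if its expected number of labels is at most $N$ for every $\theta$. The \emph{simple design} labels each subject with probability $N/n$, independently of everything else.

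We write $\Lambda_k(t)=\int_0^t\lambda_k$, $z_k(t)=\Lambda_k(t)/t$ and $u_j=e^{\beta x_j}$, and we let $u^*$ be the maximum of $u_j$ over $j$ and $\beta\in\mathcal B$. In arm $j$, the probabilities of failing by time $t$ in stratum $k$, and in any stratum, are
\[
F_{jk}(t)=p_k\{1-e^{-u_j\Lambda_k(t)}\},\qquad F_j(t)=\sum_kF_{jk}(t).
\]

\rem{1} Condition (c) asks for no smoothness, and the baselines may cross or coincide. Excluding $\beta=0$ when $d\ge3$ keeps the relative risks $u_1,\ldots,u_d$ apart.

\rem{2} The idea of the method is easiest to see for two arms. The ratio $F_2(h)/F_1(h)$ equals $u_2+O(h)$, and it can be estimated without labels with an error of order $(nh)^{-1/2}$. Labels are needed only to estimate the bias term, which is already small. If they give it to relative accuracy $\delta$, the total error is $(nh)^{-1/2}+h\delta$. With $d$ arms, a divided difference across arms improves $h\delta$ to $h^{d-1}\delta$. A well-chosen design has $\delta=N^{-1/2}$. The simple design labels only about $Nh$ of the failures before time $h$, so it has $\delta=(Nh)^{-1/2}$.

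\section{Minimum distance estimation and minimax rates}\label{rates}

Suppose that each observed failure is labelled, independently, with a known probability $r(T_i)$, and let $R_i$ indicate this event. Let $\widehat G_j$ be the left-continuous Kaplan--Meier estimator of $G_j$. Define
\[
\widehat F_j(t)=\frac1n\sum_{i=1}^n\frac{\Delta_i1\{X_i=x_j,\,T_i\le t\}}{q_j\widehat G_j(T_i)},\qquad
\widehat F_{jk}(t)=\frac1n\sum_{i=1}^n\frac{\Delta_i1\{X_i=x_j,\,T_i\le t\}}{q_j\widehat G_j(T_i)}\,\frac{R_i1\{S_i=k\}}{r(T_i)}.
\]
For a time $h>0$ and a probability measure $H$ on $[1/M,M]$, put
\[
\Phi_H(u)=h^{-1}\int(1-e^{-uhz})\,H(dz).
\]
Then $F_j(h)=h\Phi_{H_\theta}(u_j)$, where $H_\theta$ is the law of $z_S(h)$. Let $\mathcal W$ denote the Wasserstein distance of order one. The next lemma shows that $H_\theta$ needs to be known only roughly.

\begin{lemma}\label{stab}
There are constants $h_0\in(0,\tau]$ and $C$ with the following property. Let $h\le h_0$, let $\beta_1,\beta_2\in\mathcal B$, let $H_1,H_2$ be probability measures on $[1/M,M]$, and put $\mathcal E=\max_j|\Phi_{H_1}(e^{\beta_1x_j})-\Phi_{H_2}(e^{\beta_2x_j})|$. Then
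\[
|\beta_1-\beta_2|\le C\{\mathcal E+h^{d-1}\mathcal W(H_1,H_2)\}.
\]
If $d\ge2K$ and each of $H_1,H_2$ is supported on at most $K$ points, then $|\beta_1-\beta_2|\le C\mathcal E$.
\end{lemma}

Let $\widehat p$ be the vector of stratum frequencies in a random labelled subsample. Let $\widehat z_k$ minimize $|\widehat p_k(1-e^{-hz})-\widehat F_{1k}(h)|$ over $z\in[1/M,M]$, and let $\widehat H$ put mass $\widehat p_k$ at $\widehat z_k$. If the subsample is empty, $\widehat H$ is arbitrary. The minimum distance estimator is the first coordinate of a minimizer over $(\beta,H)$ of
\begin{equation}\label{md}
\max_j\bigl|\widehat F_j(h)/h-\Phi_H(e^{\beta x_j})\bigr|+h^{d-1}\mathcal W(H,\widehat H).
\end{equation}
When $d\ge2K$ we drop the second term and restrict $H$ to at most $K$ support points.

We call $\rho_{n,N}$ the \emph{minimax rate} for a class of designs if two statements hold. First, some design in the class and some estimator satisfy $\widehat\beta-\beta=O_p(\rho_{n,N})$ uniformly in $\theta\in\Theta$, $n\ge1$ and $N\in[0,n]$. Second, there is a $c>0$ such that, for all $n$ and $N$, every design in the class and every estimator satisfy
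\[
\sup_{\theta\in\Theta}\Pb_\theta(|\widehat\beta-\beta|\ge c\rho_{n,N})\ge1/4.
\]

\begin{theorem}\label{main}
Under conditions (a)--(c), the minimax rate for the class of all designs with budget $N$ is
\[
\rho_{n,N}=\begin{cases}
n^{-1/2}\{n/(N+1)\}^{1/(4d-2)}&\mbox{if } d\le2K-1,\\
n^{-1/2}&\mbox{if } d\ge2K.
\end{cases}
\]
In the first case it is attained by (\ref{md}) with $h$ of order $\{(N+1)/n\}^{1/(2d-1)}$, half of the budget going to a random subsample and half to failures before $h$. In the second case it is attained without labels.
\end{theorem}

\begin{theorem}\label{simple}
Under conditions (a)--(c), if $d\le K$, the minimax rate for the simple design is
\[
\rho_{n,N}=n^{-1/2}\min\bigl\{(n/N)^{1/(4d-4)},\ n^{1/(4d-2)}\bigr\}.
\]
\end{theorem}

\rem{3} In a two-arm trial, the first $n^{1/3}$ random labels therefore do not improve the rate at all, and $N$ well-chosen labels are worth $n^{1/3}N^{2/3}$ random ones.

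\medskip
The same rates hold when further covariates are present, and no model for the stratum given these covariates is needed. Let $W$ be an always observed vector, and replace (\ref{model}) by $\lambda_k(t)\exp(\beta X+\gamma'W)$, with $\gamma$ unknown in a compact convex set containing $0$. Let the laws of $W$ given $S=k$ be arbitrary, subject to a fixed bound on $\|W\|$ and a fixed positive definite lower bound on their covariance matrices. In (a), assume instead that $\Pb(X=x_j\mid S,W)=q_j(W)$ is known and bounded away from zero. In (b), let $T^c$ be independent of $(T^0,S,W)$ given $X$.

\begin{theorem}\label{cov}
In this larger model, the minimax rates for $\beta$ are those of Theorem \ref{main} when $d\le2K-1$, and of Theorem \ref{simple} when $d\le K$.
\end{theorem}

\section{Asymptotic properties and optimal design}\label{asymp}

We now let $N/n\to0$ and look for exact constants near a fixed $\theta_0\in\Theta$. Convergence of parameters means convergence of $(\beta,p)$ and uniform convergence of the $\lambda_k$. We add one condition.
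\begin{description}
\item[(d)] At $\theta_0$, the value $\beta_0\ne0$ is interior to $\mathcal B$, and the $\lambda_k$ are continuous with values in $(1/M,M)$. For each $t\in[0,\tau]$, at least $d$ of the numbers $z_1(t),\ldots,z_K(t)$ are distinct, where $z_k(0)=\lambda_k(0)$.
\end{description}
For two arms, the last requirement says that the initial intensities are not all equal and that the $K$ survival curves never all meet after time $0$.

Put $m=d-1$. The following constants are evaluated at $\theta_0$:
\[
\ell_k=\lambda_k(0),\qquad \mu=\sum_kp_k\ell_k,\qquad w_k=p_k\ell_k/\mu,\qquad \bar u=\sum_jq_ju_j,
\]
\[
c_j=\frac{(-1)^m\,m!}{u_j\prod_{l\ne j}(u_j-u_l)},\qquad a^2=\sum_j\frac{c_j^2u_j}{q_j},\qquad b=\sum_jc_ju_jx_j .
\]
The number $b$ is a nonzero multiple of an $m$-th divided difference of the logarithm, so $b\ne0$. Let $P$ be the monic polynomial of degree $m$ that minimizes $\sum_kw_kP(\ell_k)^2$, and let $\sigma^2>0$ be the minimum. With $\alpha=1/(2m)$, define
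\begin{equation}\label{omega}
\omega(s)=\frac{\Gamma(\frac12+\alpha)^2}{\Gamma(\alpha)\Gamma(1+\alpha)}\;s\;{}_2F_1\bigl(\tfrac12,\tfrac12+\alpha;1+\alpha;-s^{2m}\bigr).
\end{equation}
For two arms this is $(2/\pi)\arctan s$. We consider two designs, each with a shape $g$, a bandwidth $h$, a kernel $\nu$ and a constant $J$:
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c}
&\mbox{simple design}&\mbox{early-failure design}\\ \hline
g(s)&1&\dfrac{m+1}2\,(1-s^{2m})_+\\
h&\Bigl(\dfrac{a^2\bar uN}{\sigma^2n}\Bigr)^{1/(2m)}&\Bigl(\dfrac{(2m+1)a^2N}{m(m+1)\mu\sigma^2n}\Bigr)^{1/(2m+1)}\\
\nu(s)&-s^{-m}\omega''(s)&ms^{m-1}1\{s<1\}\\
J&\dfrac{\Gamma(1-\alpha)\Gamma(\frac12+\alpha)^2}{\pi\,\Gamma(1+\alpha)}&\dfrac m{m+1}
\end{array}
\]
In both, a failure at time $t$ is labelled with probability
\begin{equation}\label{r}
r(t)=\frac{\sigma^2h^{2m}}{a^2\bar u}\,g(t/h).
\end{equation}
For the simple design this is $N/n$. The early-failure design labels only failures before $h$. For each design, put
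\begin{equation}\label{Sigma}
\Sigma_n=\frac{a^2}{\mu b^2J\,nh}.
\end{equation}

The constants are unknown, so we estimate them from a pilot sample. The first $\lceil n/\sqrt N\rceil$ subjects are set aside and labelled with probability $N/n$, which uses about $\sqrt N$ labels. These complete cases give the partial likelihood estimator $\widetilde\beta$, the stratum frequencies, and Nelson--Aalen estimators of $z_k(N^{-1/4})$ from arm 1, all projected on the ranges allowed by (c). If $N\to\infty$, they are consistent for $(\beta_0,p,\ell)$ along every sequence $\theta_n\to\theta_0$. We substitute them into $h$, $r$, $P$ and $\Sigma_n$, and write $\widetilde P(z)=\sum_i\widetilde P_iz^i$ and $\widetilde\Sigma_n$ for the last two. We cap $r$ at one, and if the estimate of $\sigma$ vanishes we replace it by one. Everything else is computed from the remaining subjects.

Let $\widehat p$ estimate $p$, with coordinates truncated to $[p_*,1]$. For a trial value $\beta\ne0$, with $u_j=e^{\beta x_j}$, define
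\[
\widehat A_{jk}(t)=\min\bigl\{-\log(1-\widehat F_{jk}(t)/\widehat p_k)_+,\ 2Mu^*t\bigr\},\qquad
\widehat\Lambda_k(t,\beta)=\frac{\sum_jq_j\widehat A_{jk}(t)}{\sum_jq_ju_j}.
\]
Let the contrasts $c_j(t,\beta)$ solve the Vandermonde system
\begin{equation}\label{contrast}
\sum_jc_j(t,\beta)\,u_j\frac{(-u_j)^i}{i!}=t^{m-i}\widetilde P_i,\qquad i=0,\ldots,m,
\end{equation}
so that $c_j(0,\beta_0)=c_j$. Set
\[
Z_n(t,\beta)=\sum_jc_j(t,\beta)\Bigl[\widehat F_j(t)-\sum_k\widehat p_k\bigl\{1-e^{-u_j\widehat\Lambda_k(t,\beta)}\bigr\}\Bigr],\qquad
U_n(\beta)=\int_0^{\tau/h}Z_n(hs,\beta)\,\nu(s)\,ds.
\]
The estimator $\widehat\beta_n$ is a zero of $U_n$ nearest to $\widetilde\beta$, or $\widetilde\beta$ if there is none. Its computation requires solving one scalar equation.

\begin{theorem}\label{clt}
Assume (a)--(d) and $N/n\to0$. Consider either
\begin{description}
\item[(i)] the simple design, with $N^{2d-1}/n\to\infty$ and $\widehat p$ the labelled stratum frequencies, or
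\item[(ii)] the early-failure design, with $N\to\infty$, $p$ known and $\widehat p=p$.
\end{description}
Along every sequence $\theta_n\to\theta_0$ in $\Theta$, with regression parameters $\beta_n$,
\[
\Sigma_n^{-1/2}(\widehat\beta_n-\beta_n)\longrightarrow\mathcal N(0,1)\quad\mbox{in distribution}.
\]
Moreover $\widetilde\Sigma_n/\Sigma_n\to1$ in probability, and the expected number of labels is $N\{1+o(1)\}$.
\end{theorem}

The next theorem shows that no estimator does better in case (i), and that no combination of a design and an estimator does better in case (ii) when $d\le5$.

\begin{theorem}\label{eff}
Assume (a)--(d) and $N/n\to0$. Consider either
\begin{description}
\item[(i)] the simple design and its $\Sigma_n$, with $N^{2d-1}/n\to\infty$, or
\item[(ii)] any sequence of designs whose expected number of labels is at most $N\{1+o(1)\}$ along every $\theta_n\to\theta_0$, with $N\to\infty$, $d\le5$, and the $\Sigma_n$ of the early-failure design.
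\end{description}
Then, for every sequence of estimators $\beta_n^*$ and every neighbourhood $\mathcal V$ of $\theta_0$ in $\Theta$,
\[
\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \sup_{\theta\in\mathcal V}\ \E_\theta\min\{L,(\beta_n^*-\beta)^2/\Sigma_n\}\ \ge\ 1 .
\]
This remains true if $p$ is known.
\end{theorem}

\rem{4} Let $d=2$ and $x_2=1$. Then $\sigma^2$ is the variance of $\ell_k$ under the weights $w_k$, and $b^2/a^2=q_1q_2e^{\beta_0}/\bar u$. For the simple design, $\Sigma_n$ reduces to (\ref{twoarm}). For the early-failure design, $r(t)$ is proportional to $(h^2-t^2)_+$, the kernel $\nu$ is uniform, and
\[
\Sigma_n=\Bigl\{\frac{16\,\sigma^2\,\bar u^2\,(1-e^{-\beta_0})^2}{3\,\mu^2q_1^2q_2^2\;n^2N}\Bigr\}^{1/3}.
\]
Suppose that a label costs much more than a subject and that the total cost is fixed. Minimizing this variance assigns one third of the money to labels, whatever the parameter and the prices. For $d$ arms the corresponding share is $1/(2d-1)$.

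\medskip
Knowledge of $p$ can be dispensed with at a bounded price.

\begin{theorem}\label{unk}
Assume (a)--(d), $N\to\infty$ and $N/n\to0$, and let $\Sigma_n$ be that of the early-failure design. For every $\eta>0$ there are a design and an estimator, neither using $p$, such that along every $\theta_n\to\theta_0$ the expected number of labels is at most $\{4+\eta+o(1)\}N$, and $\Sigma_n^{-1/2}(\widehat\beta_n-\beta_n)$ is asymptotically centred normal with variance at most $1+\eta$.
\end{theorem}

For $d\le5$ and a given budget, ignorance of $p$ thus multiplies the best attainable standard error by at most $2^{1/(2d-1)}\le1.26$.

Finally we return to the classical setting of a fixed sampling fraction $f$ under the simple design. Let $I(f)$ be the efficient information for $\beta$ per subject at $\theta_0$. This is the infimum of the Fisher information over paths through $\theta_0$ that are parametrized by $\beta$ and continuously differentiable in the uniform norm.

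\begin{corollary}\label{info}
Under (a)--(d), as $f\to0$,
\[
I(f)\sim\frac{\mu b^2J}{a^2}\Bigl(\frac{a^2\bar u}{\sigma^2}\,f\Bigr)^{1/(2d-2)},
\]
where $J$ is the constant of the simple design.
\end{corollary}

\section{Discussion}\label{disc}

With $d<2K$ arms, the attainable precision is of order $n^{1-1/(2d-1)}N^{1/(2d-1)}$ for $N\ge1$. Labelled and unlabelled subjects are therefore complements: each kind raises the value of the other. A small validation sample is much more useful than its size suggests, provided that it is used to correct an analysis of the whole trial and is concentrated on early failures.

The gain relies on a known allocation mechanism and on model (\ref{model}) holding from the time of randomization. It should not be expected if the treatment effect is delayed. Our minimax statements assume only bounded intensities. With a known modulus of smoothness, extrapolation to time zero may improve the rates for small $N$. Corollary \ref{info} is unaffected by smoothness, since smooth directions are dense in the tangent space.

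Some questions are left open. We have not determined the rate of the simple design for $K<d<2K$. The best constant over all designs is only bracketed when $p$ is unknown, and is not found for $d\ge6$, where the inequality $(m-1)^{m+1}\le m^m$ used in Lemma \ref{profile} fails. The finite-sample behaviour of the estimators has not been studied.

\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix A. Proofs of Theorems}

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $N$, $h$ or the varying parameter. They may change from line to line.

\subsection*{A.1 Proof of Lemma \ref{stab}}

Write $\Phi_i=\Phi_{H_i}$, $D=\Phi_1-\Phi_2$ and $u_j=e^{\beta_1x_j}$, and let $\|\cdot\|$ be the supremum norm on $[0,u^*]$. We first show that, for small $h$,
\begin{equation}\label{key}
|\beta_1-\beta_2|\le C(\mathcal E+\|D^{(d)}\|).
\end{equation}

Let $d=2$. Since $D(0)=0$ and $|D(1)|\le\mathcal E$, we have $|D(u_2)|\le C(\mathcal E+\|D''\|)$. Also $|\Phi_2(u_2)-\Phi_2(e^{\beta_2x_2})|\le\mathcal E+|D(u_2)|$ and $\Phi_2'\ge c$. This gives (\ref{key}).

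Let $d\ge3$. The nodes $0,u_1,\ldots,u_d$ are then uniformly separated, and by symmetry we may assume that $\vartheta=\beta_2/\beta_1\in(0,1]$. Put $E(u)=\Phi_2(u^\vartheta)-\Phi_2(u)$. Both $D$ and $E$ vanish at $0$, and $|D(u_j)-E(u_j)|\le\mathcal E$. Hence the divided difference of $E$ at these $d+1$ nodes is at most $C(\mathcal E+\|D^{(d)}\|)$ in absolute value. It equals the divided difference of $E(u)/u$ at $u_1,\ldots,u_d$. Now
\[
E(u)/u=-\int_\vartheta^1u^{v-1}(\log u)\,\Phi_2'(u^v)\,dv .
\]
Let $\bar z\ge1/M$ be the mean of $H_2$. The function $\Phi_2'-\bar z$ and its derivatives up to order $d-1$ are $O(h)$. On the convex hull of the $u_j$ we therefore have
\[
\{E(u)/u\}^{(d-1)}=\bar z\,(\vartheta-1)(\vartheta-2)\cdots(\vartheta-d+1)\,u^{\vartheta-d}+O\{h(1-\vartheta)\}.
\]
For small $h$ this is at least $c(1-\vartheta)$ in absolute value. The mean value theorem for divided differences gives (\ref{key}).

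Since $D^{(d)}(u)=(-h)^{d-1}\int z^de^{-uhz}(H_1-H_2)(dz)$, the first assertion follows.

For the second, we may discard arms and take $d=2K$. Then $D$ is a linear combination of $d$ exponentials $e^{-uhz_l}$, so it is annihilated by $\prod_{l=1}^d(\partial_u+hz_l)$. Thus $\|D^{(d)}\|\le Ch\max_{i<d}\|D^{(i)}\|$. Subtracting from $D$ its interpolation polynomial at $u_1,\ldots,u_d$ and applying Rolle's theorem gives
\[
\max_{i<d}\|D^{(i)}\|\le C\{\max_j|D(u_j)|+\|D^{(d)}\|\}.
\]
Finally $|D(u_j)|\le\mathcal E+C|\beta_1-\beta_2|$. For small $h$ these bounds yield $\|D^{(d)}\|\le Ch(\mathcal E+|\beta_1-\beta_2|)$. We insert this in (\ref{key}) and decrease $h_0$ once more. \fin

\subsection*{A.2 Proof of Theorems \ref{main} and \ref{simple}: upper bounds}

As $\mathcal B$ is bounded, we may assume that $n$ is large. Let $F_j^\circ$ and $F_{jk}^\circ$ be defined like $\widehat F_j$ and $\widehat F_{jk}$, with $G_j$ in place of $\widehat G_j$. With probability tending to one uniformly on $\Theta$, each arm has at least $cn$ subjects at risk at $\tau$. The martingale representation of the Kaplan--Meier estimator (Andersen et al., 1993, Section IV.3) then gives $\sup_{t\le\tau}|\widehat G_j(t)/G_j(t)-1|=O_p(n^{-1/2})$. All summands being nonnegative, we obtain, uniformly in $t$ and $\theta$,
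\begin{equation}\label{km}
\widehat F_j=F_j^\circ\{1+O_p(n^{-1/2})\},\qquad \widehat F_{jk}=F_{jk}^\circ\{1+O_p(n^{-1/2})\}.
\end{equation}
The averages $F_j^\circ(t)$ and $F_{jk}^\circ(t)$ are unbiased, the latter when $r>0$ on $[0,t)$, and
\begin{equation}\label{var}
\operatorname{Var}F_j^\circ(t)\le\frac{Ct}n,\qquad \operatorname{Var}F_{jk}^\circ(t)\le\frac Cn\int_0^t\frac{dv}{r(v)}.
\end{equation}
In particular $\{\widehat F_j(h)-F_j(h)\}/h=O_p\{(nh)^{-1/2}\}$.

Suppose that $\mathcal W(\widehat H,H_\theta)=O_p(\delta)$. The criterion (\ref{md}) is no larger at its minimizer than at $(\beta,H_\theta)$. The triangle inequality and Lemma \ref{stab} therefore give
\begin{equation}\label{upper}
\widehat\beta-\beta=O_p\{(nh)^{-1/2}+h^{d-1}\delta\}.
\end{equation}
When $d\ge2K$ the second term is absent, and $h=h_0$ gives the rate $n^{-1/2}$.

We can always take $\delta=1$. Moreover, the derivative of $(1-e^{-hz})/h$ in $z$ is bounded below, so
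\[
\mathcal W(\widehat H,H_\theta)\le C\sum_k\bigl\{|\widehat p_k-p_k|+|\widehat F_{1k}(h)-F_{1k}(h)|/h\bigr\}.
\]
If the random subsample has size of order $N$ and $r$ is constant on $[0,h]$, we can thus also take $\delta=N^{-1/2}+(nrh)^{-1/2}$.

For Theorem \ref{main}, let $h=h_0\{(N+1)/(n+1)\}^{1/(2d-1)}$. If $N<2$, use no labels. Otherwise label the first $\lfloor N/2\rfloor$ subjects, and label each failure before $h$ with probability $r=\min\{1,N/(2Mu^*nh)\}$. This design has budget $N$. Since $nh\ge cN$, we have $nrh\ge cN$. In either case we can take $\delta=(N+1)^{-1/2}$, and both terms of (\ref{upper}) are of order $\rho_{n,N}$.

For Theorem \ref{simple}, let $h=h_0h_1$, where
\begin{equation}\label{h1}
h_1=\max\{(N/n)^{1/(2d-2)},\ n^{-1/(2d-1)}\}.
\end{equation}
We can take $\delta=\min\{1,(Nh)^{-1/2}\}$. Then $h^{d-1}\delta\le C(nh)^{-1/2}$, and $(nh_1)^{-1/2}=\rho_{n,N}$. \fin

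\subsection*{A.3 Proof of Theorems \ref{main} and \ref{simple}: lower bounds}

Two lemmas are needed. The first bounds what a design can learn.

\begin{lemma}\label{chain}
Let $\mathcal I$ denote either the Kullback--Leibler divergence of $\theta$ from another parameter, or the Fisher information at $\theta$ along a smooth path. Let $\mathcal I_0$ be its value for the law of $\mathcal O$, and $\mathcal I_1(o)$ its value for the law of $S$ given $\mathcal O=o$. For a design with at most $N$ expected labels under $\theta$, its value for the whole experiment is at most $n\mathcal I_0+N\sup_o\mathcal I_1(o)$. For the simple design it is $n\mathcal I_0+N\E_\theta\mathcal I_1(\mathcal O)$.
\end{lemma}

\noindent\textbf{Proof.} Let $\mathcal L$ be the set of labelled subjects. Up to a factor free of $\theta$, the likelihood is the product of the densities of the $\mathcal O_i$ and of the conditional probabilities of $S_i$ given $\mathcal O_i$, $i\in\mathcal L$. The labels are independent given $\mathcal O_1,\ldots,\mathcal O_n$. Hence, when subject $i$ is selected, the law of its label given everything seen so far is that of $S_i$ given $\mathcal O_i$. The chain rule gives the value $n\mathcal I_0+\E_\theta\sum_{i\in\mathcal L}\mathcal I_1(\mathcal O_i)$, and both assertions follow. \fin

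The second lemma hides a change of $\beta$ exactly. Fix $\beta\ne0$ in the interior of $\mathcal B$, and let $u_j=e^{\beta x_j}$ and $p_k=1/K$. For $\xi,z,\zeta\in\R^K$ with $\sum_k\xi_k=0$, define the polynomials
\[
L_i(z,\zeta,\delta)=\delta^{-1}\sum_k\bigl\{(p_k+\delta\xi_k)(z_k+\delta\zeta_k)^i-p_kz_k^i\bigr\},\qquad i\ge1.
\]

\begin{lemma}\label{match}
Let $d\le2K-1$. There are such a vector $\xi$, which is zero if $d\le K$, and analytic functions $z,\zeta$ of $(v,s,\delta)$ near $0\in\R^3$, with the following property. For small positive $v,s,\delta$, with $t=v/s$ and $\varepsilon=\delta v^d/t$,
\begin{equation}\label{equal}
\sum_k(p_k+\delta\xi_k)\,e^{-u_j(t+vz_k+v\delta\zeta_k)}=\sum_kp_k\exp\{-u_je^{\varepsilon x_j}(t+vz_k)\},\qquad j=1,\ldots,d,
\end{equation}
and $|L_i(z,\zeta,\delta)|\le Cv^{d-i}$ for $1\le i\le d$.
\end{lemma}

\noindent\textbf{Proof.} Multiply (\ref{equal}) by $e^{u_jt}$ and subtract $\sum_kp_ke^{-u_jvz_k}$. The left side becomes $\delta\sum_{i\ge1}(-u_jv)^iL_i/i!$. For the right side, note that $\varepsilon=\delta v^{d-1}s$ and
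\[
(e^{\varepsilon x_j}-1)(t+vz_k)=\delta v^d\,\frac{e^{\varepsilon x_j}-1}\varepsilon\,(1+sz_k).
\]
So the right side becomes $\delta v^d$ times an analytic function of $(z,v,s,\delta)$, equal to $-u_jx_j$ at $v=s=\delta=0$. Move the terms $i>d$ to the right, and invert the matrix $((-u_j)^i/i!)_{1\le j,i\le d}$. Then (\ref{equal}) takes the form
\begin{equation}\label{ift}
L_i(z,\zeta,\delta)=v^{d-i}\,\Psi_i(z,\zeta,v,s,\delta),\qquad i=1,\ldots,d.
\end{equation}
The $\Psi_i$ are analytic. At $v=s=\delta=0$ they are constants $\Psi_i^0$ satisfying $x_j=\sum_i\Psi_i^0(-u_j)^{i-1}/i!$. Thus $\Psi_d^0$ is a nonzero multiple of the divided difference of the logarithm at $u_1,\ldots,u_d$, and $\Psi_d^0\ne0$.

By the implicit function theorem, it suffices to find $\xi$ and a point $(z,\zeta)$ at which
\[
L_i(z,\zeta,0)=\sum_k(\xi_kz_k^i+p_k\zeta_k\,iz_k^{i-1})=\Psi_d^0\,1\{i=d\},\qquad i=1,\ldots,d,
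\]
and at which the derivative of $(L_1,\ldots,L_d)$ in $(z,\zeta)$ has rank $d$. Take distinct $z_1,\ldots,z_K$. If $d\le K$, take $\xi=0$. The system is then a Vandermonde system of rank $d$ in $\zeta$, and we are done.

Let $K<d\le2K-1$. By Hermite interpolation, the functionals $f\mapsto f(z_k)$ and $f\mapsto f'(z_k)$ form a basis of the dual of the polynomials of degree at most $2K-1$. Choose $\xi,\zeta$ so that $\sum_k\{\xi_kf(z_k)+p_k\zeta_kf'(z_k)\}$ is $\Psi_d^0$ times the coefficient of degree $d$ of $f$. This solves the system, and $f=1$ gives $\sum_k\xi_k=0$. In the expansion of the coefficient of degree $2K-1$, the weight of $f'(z_k)$ is $\prod_{l\ne k}(z_k-z_l)^{-2}\ne0$. So every $\zeta_k$ is nonzero if $d=2K-1$. If $d<2K-1$, we obtain the same by adding a large multiple of that functional, which does not affect the equations.

Suppose now that $\sum_{i=1}^da_iL_i$ has zero gradient at this point, and put $f(z)=\sum_ia_iz^i$. Differentiation in $\zeta_k$ gives $f'(z_k)=0$. Differentiation in $z_k$ then gives $f''(z_k)=0$. So $f'$ has $2K$ zeros counted with multiplicity, and degree at most $2K-2$. Hence all $a_i$ vanish and the rank is $d$. The bound on $L_i$ is read from (\ref{ift}). \fin

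We now prove the lower bounds. Let $\kappa$ be small, $0<\delta_0\le\kappa$ and $0<h\le\tau$. The constants below do not depend on $\kappa$. For $t\in[h,\tau]$ put $s(t)=v(t)/t$, where
\[
\begin{array}{lll}
v(t)=\kappa h(t/h)^{1/d},&\quad\delta(t)=\delta_0&\quad\mbox{for Theorem \ref{main},}\\[2pt]
v(t)=\kappa t,&\quad\delta(t)=\delta_0(h/t)^{d-1}&\quad\mbox{for Theorem \ref{simple}, in which case }\xi=0.
\end{array}
\]
In both cases $\varepsilon=\delta v^d/t=\kappa^d\delta_0h^{d-1}$ does not depend on $t$. Evaluate the functions $z,\zeta$ of Lemma \ref{match} along this curve. For $t<h$, put $v=\kappa t$ and $\delta=\delta_0$, and keep $z,\zeta$ at their values at $h$. Define two parameters by
\[
\theta:\ \bigl(\beta,\ p+\delta_0\xi,\ \Lambda_k=t+vz_k+v\delta\zeta_k\bigr),\qquad
\bar\theta:\ \bigl(\beta+\varepsilon,\ p,\ \bar\Lambda_k=t+vz_k\bigr).
\]
We have $v\le\kappa t$, and the logarithmic derivatives of $v,s,\delta$ are at most $d/t$ in absolute value. So the derivatives of $z$ and $\zeta$ in $t$ are $O(1/t)$. It follows that
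\begin{equation}\label{close}
\bar\lambda_k=1+O(\kappa),\qquad |\lambda_k-\bar\lambda_k|(t)\le C\delta(t),\qquad |\Lambda_k-\bar\Lambda_k|(t)\le Ct\delta(t),\qquad \varepsilon\le C\delta(t).
\end{equation}
Both parameters therefore belong to $\Theta$ if $\kappa$ is small.

By (\ref{equal}), $F_j=\bar F_j$ on $[h,\tau]$. On $[0,h]$,
\[
\bar F_j(t)-F_j(t)=\delta_0e^{-u_jt}\sum_{i\ge1}\frac{(-u_j\kappa t)^i}{i!}L_i+\sum_kp_k\bigl\{e^{-u_j\bar\Lambda_k(t)}-\exp(-u_je^{\varepsilon x_j}\bar\Lambda_k(t))\bigr\}.
\]
Here the $L_i$ are constant in $t$, with $|L_i|\le Ch^{d-i}$ for $i\le d$ and $|L_i|\le C^i$ for all $i$. Differentiation shows that the two densities differ by $O(\delta_0h^{d-1})$ on $[0,h]$, where they are bounded below. The observation $\mathcal O$ is almost surely a function of $(\min(T^0,\tau),X,T^c)$. Bounding the Kullback--Leibler divergence by the chi-square divergence gives
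\[
\mathcal I_0\le C\delta_0^2h^{2d-1}.
\]

For Theorem \ref{main}, (\ref{close}) shows that the likelihood ratio of $(\mathcal O,S)$ is $1+O(\delta_0)$ uniformly. The same then holds for $S$ given $\mathcal O$, so $\sup_o\mathcal I_1(o)\le C\delta_0^2$. Take
\[
h=\tau\{(N+1)/(n+1)\}^{1/(2d-1)},\qquad \delta_0=\kappa(N+1)^{-1/2}.
\]
By Lemma \ref{chain}, the total divergence is at most $C\kappa^2$ for every design.

For Theorem \ref{simple}, the two parameters have the same stratum frequencies. By (\ref{close}), the likelihood ratio of $(\mathcal O,S)$ is $1+O\{\delta(T)\}$ if $\Delta=1$, and $1+O\{T\delta(T)\}=1+O(\delta_0h)$ if $\Delta=0$. Hence
\[
\E_\theta\mathcal I_1(\mathcal O)\le C\int_0^\tau\delta(t)^2dt+C\delta_0^2h^2\le C\delta_0^2h.
\]
With $h_1$ from (\ref{h1}), take $h=\tau h_1$ and $\delta_0=\kappa(nh_1^{2d-1})^{-1/2}\le\kappa$. The total divergence is again at most $C\kappa^2$.

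Fix $\kappa$ so that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance between the two experiments is at most $1/2$. Every estimator then errs by at least $\varepsilon/2$ with probability at least $1/4$ under one of the two parameters. In both cases $\varepsilon\ge c\rho_{n,N}$.

If $d\ge2K$, we apply the same argument with all labels revealed, to two parameters that differ only by $\kappa n^{-1/2}$ in $\beta$. \fin

\subsection*{A.4 Proof of Theorem \ref{cov}}

In the submodel where $\gamma=0$ and $W$ has a fixed law independent of $S$, the law of $W$ given $(\mathcal O,S)$ is known and depends only on $X$. So $W$ amounts to extra randomization, and the lower bounds carry over.

For the upper bounds, replace $q_j$ by $q_j(W_i)$ in the weights, and let $H_\theta$ be the law of $e^{\gamma'W}z_S(h)$. It lives on a fixed compact subinterval of $(0,\infty)$, so Lemma \ref{stab} applies with a larger $M$. The expectations of $F_j^\circ(h)$ and $F_{1k}^\circ(h)$ are now
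\[
h\Phi_{H_\theta}(u_j)\qquad\mbox{and}\qquad \E\bigl[1\{S=k\}\{1-\exp(-hz_k(h)e^{\gamma'W})\}\bigr],
\]
and (\ref{km})--(\ref{upper}) still hold. It remains to construct $\widehat H$ with the same $\delta$, and we may assume that $N$ is large.

Maximize the stratified partial likelihood of the random labelled subsample over the parameter set. Its score at the true value is a martingale with variance $O(N)$. The subjects of a stratum who are at risk at $\tau$ belong to all its risk sets, and their covariates $(X,W)$ have a covariance matrix bounded below. So minus the Hessian is at least $cN$ times the identity on the whole parameter set, with probability tending to one uniformly. Hence $\widehat\gamma-\gamma=O_p(N^{-1/2})$ uniformly.

In the second expectation above, replace $\E$ by the subsample average and $\gamma$ by $\widehat\gamma$. Choose $\widehat z_k$ in the range allowed by (c) to bring the result closest to $\widehat F_{1k}(h)$. As in A.2, $\widehat z_k-z_k(h)=O_p(\delta)$. Let $\widehat H$ be the empirical law of $e^{\widehat\gamma'W_i}\widehat z_{S_i}$ in the subsample. The empirical law of $N$ bounded real variables has Wasserstein error $O_p(N^{-1/2})$, so $\mathcal W(\widehat H,H_\theta)=O_p(\delta)$. \fin

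\subsection*{A.5 Proof of Theorems \ref{clt} and \ref{unk}}

Integrals without limits are over $(0,\infty)$, and $0/0=0$. For a kernel $\nu$, put
\[
\varphi(s)=\int_s^\infty\nu(v)\,dv,\qquad\psi(s)=\int_s^\infty v^m\nu(v)\,dv .
\]
We consider bounded shapes $g\ge0$ such that
\begin{equation}\label{int}
\int|\nu(s)|\Bigl\{s^{1/2}+s^{m+1}+s^m\Bigl(\int_0^s\frac{dv}{g(v)}\Bigr)^{1/2}\Bigr\}\,ds<\infty .
\end{equation}

\begin{lemma}\label{profile}
Both designs satisfy (\ref{int}). For each there is a continuously differentiable $\omega$, with $\omega(0)=0$ and $\omega'(s)=O\{(1+s)^{-m}\}$, such that $y(s)=s-s^m\omega(s)$ is bounded and
\[
y'=\varphi,\qquad g\omega'=\psi,\qquad \int\varphi=J=\int\varphi^2+\int g\,\omega'^2 .
\]
For the early-failure design, $\omega'=1/(m+1)$ on $[0,1]$, and $|\omega'|\le1/(m+1)$ everywhere if $m\le4$.
\end{lemma}

\noindent\textbf{Proof.} For the simple design take (\ref{omega}). Comparing coefficients in its power series shows that $\omega''+s^m(s^m\omega)''=0$. Hence $\nu=-y''$, and $\nu=O(s^{m-1})$ at zero. We use the classical connection formula, valid for large $v$ and non-integer $B-A$:
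\[
{}_2F_1(A,B;D;-v)=\frac{\Gamma(D)\Gamma(B-A)}{\Gamma(B)\Gamma(D-A)}\,v^{-A}f_1(1/v)+\frac{\Gamma(D)\Gamma(A-B)}{\Gamma(A)\Gamma(D-B)}\,v^{-B}f_2(1/v),
\]
where $f_1,f_2$ are analytic and equal to one at zero. It gives
\[
\omega(s)=s^{1-m}f_1(s^{-2m})-Js^{-m}f_2(s^{-2m}).
\]
At infinity, therefore, $y\to J$, $y'=O(s^{-2m})$, $\nu=O(s^{-2m-1})$ and $\omega'=O(s^{-m})$. So $\varphi=y'$ and $\psi=\omega'$. Condition (\ref{int}) follows for $m\ge2$. For $m=1$ it holds because $\nu=(4/\pi)(1+s^2)^{-2}$.

For the early-failure design, $\varphi=(1-s^m)_+$ and $\psi=(1-s^{2m})_+/2$. Condition (\ref{int}) holds since $\int_0^s1/g$ grows only logarithmically as $s\uparrow1$. Take $\omega=s/(m+1)$ on $[0,1]$ and $\omega=s^{1-m}-Js^{-m}$ on $[1,\infty)$. Then $\omega$ is continuously differentiable, $y'=\varphi$, $g\omega'=\psi$, and $y=J$ on $[1,\infty)$. For $m=1$, $\omega'=1/(2s^2)$ there. For $m\ge2$, $\omega'$ decreases from $1/(m+1)$ to its value
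\[
-\frac{(m-1)^{m+1}}{(m+1)\,m^m}
\]
at $s=m/(m-1)$, and then increases to zero. We have $(m-1)^{m+1}\le m^m$ for $m=2,3,4$.

In both cases $\int\varphi=y(\infty)=J$. Since $\psi'=s^m\varphi'$, two integrations by parts with vanishing boundary terms give
\[
\int\varphi-\int\varphi^2=\int\varphi\,(s^m\omega)'=-\int\psi'\omega=\int\psi\omega'=\int g\,\omega'^2 .
\]
This proves the lemma. \fin

\begin{lemma}\label{general}
Assume (a)--(d), (\ref{int}) and $\int\varphi\ne0$, and let $\theta_n\to\theta_0$. Let $h$, $\widetilde\beta$, $\widetilde P$ be deterministic, with $h\to0$, $\delta=(nh^{2m+1})^{-1/2}\to0$, $\widetilde\beta\to\beta_0$ and $\widetilde P\to P$, where $\widetilde P$ is monic of degree $m$. Let $r$ be given by (\ref{r}), up to a constant factor tending to one. Suppose that the error of $\widehat p$ is $o_p(\delta)$, or that it is $O_p(\delta)$ and $\int\psi=0$. Then $\sqrt{nh}\,(\widehat\beta_n-\beta_n)$ is asymptotically centred normal with variance
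\[
\frac{a^2}{\mu b^2}\cdot\frac{\int\varphi^2+\int\psi^2/g}{(\int\varphi)^2}.
\]
\end{lemma}

\noindent\textbf{Proof.} We proceed in three steps: (i) we linearize $U_n(\beta_n)$, (ii) we find its limit law, and (iii) we find the limit of the derivative of $U_n$. In step (i), $p$, $F_j$ and $F_{jk}$ are those of $\theta_n$.

\medskip\noindent\textit{Proof of (i).} By (\ref{contrast}),
\[
\sum_jc_j(t,\beta)(1-e^{-u_jtz})=t^{m+1}Q(t,z),
\]
where $Q$ is analytic in $(t,z,\beta,\widetilde P)$ and $\partial_zQ(0,z)=\widetilde P(z)$. Put $A_t(v)=\min\{-t^{-1}\log(1-tv)_+,2Mu^*\}$. For an array $f=(f_{jk})\ge0$, put
\[
D_t(f,p)=\sum_kp_k\,Q\Bigl(t,\ \frac{\sum_jq_jA_t(f_{jk}/p_k)}{\sum_jq_ju_j}\Bigr).
\]
Then
\begin{equation}\label{Z}
Z_n(t,\beta)=\sum_jc_j(t,\beta)\widehat F_j(t)-t^{m+1}D_t\bigl((\widehat F_{jk}(t)/t),\widehat p\,\bigr).
\end{equation}
At $\beta=\beta_n$, this expression vanishes exactly if the estimators are replaced by their targets.

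Because of the truncation, $D_t$ is Lipschitz in $(f,p)$ and $\partial_\beta D_t$ is bounded, uniformly for $t\le\tau$ and $(\beta,\widetilde P)$ near $(\beta_0,P)$. It is also continuously differentiable in all its arguments near the limiting point $t=0$, $f_{jk}=p_ku_j\ell_k$. At that point $\partial D/\partial f_{jk}=q_jP(\ell_k)/\bar u$. Write $D_k$ for $\partial D/\partial p_k$ there.

Fix $s$ with $\int_0^s1/g<\infty$, and let $t=hs$. By (\ref{km}), (\ref{var}) and $\delta\to0$, the arguments of $D_t$ in (\ref{Z}) converge in probability to the limiting point. Thus
\begin{align*}
Z_n(t,\beta_n)={}&\sum_jc_j(\widehat F_j-F_j)(t)-t^m\sum_{j,k}\frac{q_jP(\ell_k)}{\bar u}(\widehat F_{jk}-F_{jk})(t)-t^{m+1}\sum_kD_k(\widehat p_k-p_k)\\
&+e_n(s)\Bigl\{\sum_j|\widehat F_j-F_j|(t)+t^m\sum_{j,k}|\widehat F_{jk}-F_{jk}|(t)+t^{m+1}\|\widehat p-p\|\Bigr\},
\end{align*}
where $|e_n(s)|\le C$ for $s\le\tau/h$, and $e_n(s)\to0$ in probability for each such fixed $s$.

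We integrate against $\nu$ and measure terms in units of $(h/n)^{1/2}=h^{m+1}\delta$. By (\ref{km}), replacing $\widehat F$ by $F^\circ$ costs $O_p(hn^{-1/2})$, which is negligible. By (\ref{var}), the first two terms in braces then have $L^2$ norm at most $C\{s^{1/2}+s^m(\int_0^s1/g)^{1/2}\}$ units. The third is $s^{m+1}O_p(1)$ units. By the Cauchy--Schwarz inequality, (\ref{int}) and dominated convergence, the integrated remainder is negligible. The linear term in $\widehat p-p$ is also negligible, by hypothesis and because $\int s^{m+1}\nu=\int\psi$. Therefore
\[
U_n(\beta_n)=\frac1n\sum_{i=1}^n(\Upsilon_i-\E\Upsilon_i)+o_p\{(h/n)^{1/2}\},
\]
where, for a subject in arm $j$,
\[
\Upsilon=\frac\Delta{G_j(T)}\Bigl\{\frac{c_j}{q_j}\,\varphi_n(T/h)-\frac{h^mR\,P(\ell_S)}{\bar u\,r(T)}\,\psi_n(T/h)\Bigr\}.
\]
Here $\varphi_n,\psi_n$ are defined like $\varphi,\psi$ with upper limit $\tau/h$.

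\medskip\noindent\textit{Proof of (ii).} Define $\bar\varphi,\bar\psi$ like $\varphi,\psi$ with $|\nu|$ in place of $\nu$. They dominate $\varphi_n,\psi_n$. By (\ref{int}) they are integrable, and Minkowski's inequality shows that $\bar\varphi^2$ and $\bar\psi^2/g$ are integrable too. The density of an observed failure at time $hs$ in arm $j$ and stratum $k$ is bounded and tends to $q_ju_j\mu w_k$. The cross term in $\E\Upsilon^2$ is $O(h^{m+1})$, and $\E\Upsilon=O(h)$. By (\ref{r}) and dominated convergence,
\[
h^{-1}\operatorname{Var}\Upsilon\to\mu a^2\Bigl(\int\varphi^2+\int\psi^2/g\Bigr).
\]
At $T=hs$ we have $|\Upsilon|/\sqrt{nh}\le C\delta\{\bar\varphi(s)+\bar\psi(s)/g(s)\}$, which tends to zero for almost every $s$. So Lindeberg's condition also holds by dominated convergence. Hence $(n/h)^{1/2}U_n(\beta_n)$ is asymptotically centred normal with the above variance.

\medskip\noindent\textit{Proof of (iii).} The case $i=0$ of (\ref{contrast}) gives $\sum_jc_j(0,\beta)e^{\beta x_j}=0$ for all $\beta\ne0$. Hence $\sum_j\partial_\beta c_j(0,\beta_0)u_j=-b$. We have $\widehat F_j(hs)/h\to u_j\mu s$ in probability, and $\E F_j^\circ(hs)/h\le Cs$. By (\ref{Z}), (\ref{km}), (\ref{var}) and dominated convergence,
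\[
h^{-1}U_n'(\beta)\to-\mu b\int s\,\nu(s)\,ds=-\mu b\int\varphi\ne0
\]
in probability, uniformly on any sequence of neighbourhoods shrinking to $\beta_0$. Together with (ii), this shows that $U_n$ has a consistent zero with probability tending to one. A zero nearest to $\widetilde\beta$ is then consistent as well, and the mean value theorem completes the proof. \fin

To prove Theorem \ref{clt}, condition on the pilot sample. It is independent of the remaining $n\{1-o(1)\}$ subjects. By passing to almost surely convergent subsequences, we may treat its estimates as deterministic convergent sequences. In case (i), $\delta$ is of order $(Nh)^{-1/2}$, which tends to zero because $N^{2d-1}/n\to\infty$, and the error of $\widehat p$ is $O_p(N^{-1/2})=o_p(\delta)$. In case (ii), $\delta$ is of order $N^{-1/2}$ and $\widehat p$ has no error. By Lemma \ref{profile}, the variance in Lemma \ref{general} is $a^2/(\mu b^2J)$, as required by (\ref{Sigma}). The consistency of $\widetilde\Sigma_n$ follows by continuity.

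In case (ii), (\ref{r}) can be written as $r(t)=Ng(t/h)/(n\mu\bar uh\int g)$, with the pilot values of $\mu$, $\bar u$ and $h$. The conditional expected number of labels, divided by $N$, is therefore bounded and tends to one in probability. This proves the last assertion of Theorem \ref{clt}.

To prove Theorem \ref{unk}, let $\varphi,\psi,g,h$ be those of the early-failure design. Let $\varrho$ be a smooth probability density supported in $(1,2)$. For $L\ge1$ and $\eta'>0$, put
\[
\psi^*(s)=\psi(s)-\Bigl(\int\psi\Bigr)\frac{\varrho(s/L)}L,\qquad \nu^*=-s^{-m}(\psi^*)',\qquad g^*=2(m+1)|\psi^*|+\frac{\eta'}L1\{s<2L\}.
\]
The pair $(\nu^*,g^*)$ satisfies (\ref{int}), and
\[
\int\psi^*=0,\qquad\int g^*=4\int g+2\eta',\qquad \int(\psi^*)^2/g^*\le\int\psi^2/g .
\]
The difference $\varphi^*-\varphi$ is $O(L^{-m-1})$ and is supported in $[0,2L]$, so it tends to zero in $L^1$ and $L^2$ as $L\to\infty$. Estimate $p$ from a further $\lceil\eta'N\rceil$ subjects labelled at random, with error $O_p(\delta)$. Lemma \ref{general} applies to $(\nu^*,g^*)$. Taking $L$ large and $\eta'$ small proves the theorem. \fin

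\subsection*{A.6 Proof of Theorem \ref{eff} and Corollary \ref{info}}

We (i) construct a path through $\theta_0$, (ii) bound its Fisher information, and (iii) apply the van Trees inequality. Let $h,g,\omega,y,\varphi$ be those of the design that defines $\Sigma_n$. In both cases $h\to0$ and $nh^{2m+1}\to\infty$.

\medskip\noindent\textit{Proof of (i).} Fix $\eta\in(0,1)$ and $L>0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero near $0$, equal to one on $[\eta,\infty)$, and such that $|s\chi'(s)|\le\eta$. A slowly varying function of $\log s$ will do. Define the constants $e_j=bc_ju_j/(a^2q_j)$ at $\theta_0$. They satisfy
\[
\sum_jc_je_j=b,\qquad \sum_jq_je_j^2/u_j=b^2/a^2.
\]
We construct a path $\theta^\varepsilon$, $|\varepsilon|\le L\Sigma_n^{1/2}$, with $\beta=\beta_0+\varepsilon$ and $p$ fixed, along which
\begin{equation}\label{target}
\partial_\varepsilon F_j(t)=\{1-\chi(s)\}\,tB_j+\chi(s)\,\mu e_jh\,y(s),\qquad B_j=x_ju_j\sum_kp_kz_ke^{-u_jtz_k}.
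\end{equation}
Here $s=t/h$, and $u_j$ and $z_k=z_k(t)$ are evaluated at $\theta^\varepsilon$. Differentiating $F_j$ shows that (\ref{target}) is equivalent to
\begin{equation}\label{lin}
\sum_kp_ku_je^{-u_jtz_k}\,\partial_\varepsilon z_k=\chi(s)\{\mu e_jy(s)/s-B_j\},\qquad j=1,\ldots,d.
\end{equation}

Let $V$ be the invertible matrix with entries $V_{ji}=u_j(-u_j)^i/i!$, $0\le i\le m$. At $\beta_0$, the last row of $V^{-1}$ is $(c_1,\ldots,c_d)$. We can write $u_je^{-u_jtz}=\sum_iV_{ji}t^iE_i(t,z,\beta)$, where $E_i$ is analytic and $E_i(0,z,\beta)=z^i$. With $\partial_\varepsilon z=h^{-m}\Xi$, (\ref{lin}) becomes
\begin{equation}\label{Xi}
\sum_kp_kE_i(t,z_k,\beta)\,\Xi_k=\chi(s)s^{-m}\,t^{m-i}\sum_j(V^{-1})_{ij}\{\mu e_jy(s)/s-B_j\},\qquad i=0,\ldots,m.
\end{equation}
By (d), the matrix $(E_i(t,z_k,\beta))_{i,k}$ has rank $d$ on the compact set of points $(t,z(t),\beta_0)$, $0\le t\le\tau$, given by $\theta_0$. Indeed, at $t=0$ it is a Vandermonde matrix. For $t>0$ it has the rank of $(e^{-u_jtz_k})$, and a nonzero combination of $d$ real exponentials has at most $d-1$ real zeros. So the rank is $d$ on a compact neighbourhood of that set.

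On this neighbourhood, let $\Xi(t,s,z,\beta)$ be the solution of (\ref{Xi}) that minimizes $\sum_kp_k\Xi_k^2/z_k$, with $t$ and $s$ treated as separate variables. It has the form
\[
\Xi=\chi(s)s^{-m}\bigl\{\Xi^{(1)}(t,z,\beta)\,y(s)/s+\Xi^{(2)}(t,z,\beta)\bigr\}
\]
with analytic $\Xi^{(1)},\Xi^{(2)}$. Hence $\Xi$, $\partial_t\Xi$, $\partial_z\Xi$ and $s\,\partial_s\Xi$ are $O\{(1+s)^{-m}\}$, with constants depending on $\eta$. At $(t,z,\beta)=(0,\ell,\beta_0)$, the right side of (\ref{Xi}) is $-\mu b\,\chi(s)\omega(s)s^{-1}1\{i=m\}$. Since $P$ is orthogonal to polynomials of lower degree for the weights $w_k$,
\begin{equation}\label{Xi0}
\Xi_k(0,s,\ell,\beta_0)=-b\sigma^{-2}\ell_kP(\ell_k)\,\chi(s)\omega(s)/s .
\end{equation}

For each $t$, solve the differential equation $\partial_\varepsilon z=h^{-m}\Xi(t,t/h,z,\beta_0+\varepsilon)$, starting from the value of $z(t)$ at $\theta_0$. As $\Sigma_n^{1/2}h^{-m}\to0$, the solution exists for $|\varepsilon|\le L\Sigma_n^{1/2}$ and large $n$, and it moves by $o(1)$ uniformly. It is continuously differentiable in $t>0$. Put $\Lambda=tz$, so that $\lambda=z+t\,\partial_tz$. Then
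\[
\partial_\varepsilon\lambda=h^{-m}\{\Xi+s\,\partial_s\Xi+t\,\partial_t\Xi+\partial_z\Xi\cdot(\lambda-z)\}.
\]
By Gronwall's inequality, $\lambda$ also moves by $o(1)$ uniformly. Thus $\theta^\varepsilon\in\Theta$ for large $n$, and $\theta^\varepsilon\to\theta_0$ uniformly in $\varepsilon$.

For bounded $s$, both $t$ and $\lambda-z$ tend to zero. So (\ref{Xi0}) gives
\begin{equation}\label{score}
h^m\,\partial_\varepsilon\log\lambda_k(hs)=-b\sigma^{-2}P(\ell_k)\,(\chi\omega)'(s)+o(1).
\end{equation}
The left side and its limit are $O\{(1+s)^{-m}\}$, so the $o(1)$ is uniform in $s\le\tau/h$ and in $\varepsilon$. Also $\partial_\varepsilon\Lambda_k=h^{1-m}s\,\Xi_k=O(h^{1-m})$.

\medskip\noindent\textit{Proof of (ii).} We use Lemma \ref{chain}. The information $\mathcal I_0$ is at most that of $(\min(T^0,\tau),X)$, which is
\[
\sum_jq_j\Bigl[\int_0^\tau\frac{(\partial_\varepsilon F_j')^2}{F_j'}\,dt+\frac{\{\partial_\varepsilon F_j(\tau)\}^2}{1-F_j(\tau)}\Bigr].
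\]
By (\ref{target}), $\partial_\varepsilon F_j'(hs)=\mu e_j\varphi(s)$ for $s\ge\eta$. For $s\le\eta$ it is bounded by a constant free of $\eta$, because $|s\chi'|\le1$. Also $\partial_\varepsilon F_j(\tau)=O(h)$. The density $F_j'(hs)$ is bounded below and tends to $u_j\mu$. Hence, uniformly in $\varepsilon$ and with $C$ free of $\eta$,
\begin{equation}\label{I0}
n\mathcal I_0\le nh\,\frac{\mu b^2}{a^2}\Bigl\{\int\varphi^2+C\eta+o(1)\Bigr\}.
\end{equation}

The quantity $\mathcal I_1(o)$ is the conditional variance, given $\mathcal O=o$, of the score of $(\mathcal O,S)$. This score is $\Delta\,\partial_\varepsilon\log\lambda_S(T)+O(h^{1-m})$. Given a failure at time $hs$ with $s$ bounded, the law of $S$ tends to $(w_k)$. So (\ref{score}) gives
\[
h^{2m}\sup_o\mathcal I_1(o)\le\frac{b^2}{\sigma^2}\sup_s(\chi\omega)'(s)^2+o(1),\qquad
h^{2m-1}\,\E\,\mathcal I_1(\mathcal O)\le\frac{\mu\bar ub^2}{\sigma^2}\int(\chi\omega)'^2+o(1).
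\]
Here $|(\chi\omega)'|\le(1+\eta)\sup|\omega'|$ everywhere, and $(\chi\omega)'=\omega'$ on $[\eta,\infty)$.

For the simple design we use the second bound, with $N=n\sigma^2h^{2m}/(a^2\bar u)$ and $g=1$. For arbitrary designs we use the first bound, with $N=n\mu\sigma^2a^{-2}h^{2m+1}\int g$. In that case $m\le4$, so $\sup\omega'^2\cdot\int g=\int g\,\omega'^2$ by Lemma \ref{profile}. In both cases the labels contribute at most
\[
nh\,\frac{\mu b^2}{a^2}\Bigl\{\int g\,\omega'^2+C\eta+o(1)\Bigr\}.
\]
Adding (\ref{I0}) and using Lemma \ref{profile}, we find that the total information is at most $\{1+C\eta+o(1)\}/\Sigma_n$ along the whole path.

\medskip\noindent\textit{Proof of (iii).} The van Trees inequality with a squared cosine prior (Gill and Levit, 1995) states the following. If a smooth one-parameter model has information at most $\mathcal I$ on an interval of half-length $\varepsilon_0$, then every estimator has maximal mean squared error at least $(\mathcal I+\pi^2/\varepsilon_0^2)^{-1}$ there. Apply it with $\varepsilon_0=L\Sigma_n^{1/2}$ to the projection of $\beta_n^*$ on $[\beta_0-\varepsilon_0,\beta_0+\varepsilon_0]$. Projection does not increase the error and bounds it by $2\varepsilon_0$. The path lies in $\mathcal V$ for large $n$, so
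\[
\liminf_n\ \sup_{\theta\in\mathcal V}\ \E_\theta\min\{4L^2,(\beta_n^*-\beta)^2/\Sigma_n\}\ge(1+C\eta+\pi^2/L^2)^{-1}.
\]
Letting $\eta\to0$ and $L\to\infty$ proves Theorem \ref{eff}. The path keeps $p$ fixed, so the bound holds when $p$ is known.

\medskip
For Corollary \ref{info}, write $I_*(f)$ for the claimed equivalent, so that $nI_*(N/n)=1/\Sigma_n$. At $\varepsilon=0$, the information per subject computed in step (ii) depends on $(n,N)$ only through $f=N/n$. This gives $\limsup_{f\to0}I(f)/I_*(f)\le1$.

Conversely, suppose that $I(f_l)<(1-2\eta)I_*(f_l)$ for some $\eta>0$ and $f_l\to0$. Fix $L$ with $\pi^2/L^2<\eta$. For each $l$ there is a path whose information per subject is below $(1-2\eta)I_*(f_l)$ near $\theta_0$. Choose $n_l$ large, with $N_l=f_ln_l$, so that $N_l^{2d-1}/n_l\ge l$. We also require that the segment $|\varepsilon|\le L\Sigma_{n_l}^{1/2}$ of this path satisfies the information bound and lies within $1/l$ of $\theta_0$. Step (iii) then gives parameters $\theta_l\to\theta_0$ at which
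\[
\E_{\theta_l}\min\{4L^2,(\widehat\beta_{n_l}-\beta_l)^2/\Sigma_{n_l}\}\ge(1-\eta)^{-1}>1 .
\]
This contradicts the standard normal limit in Theorem \ref{clt}(i). \fin

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aalen, O.\,O., Cook, R.\,J. and R{\o}ysland, K. (2015). Does Cox analysis of a randomized survival study yield a causal treatment effect? \emph{Lifetime Data Anal.} 21, 579--593.
\item Andersen, P.\,K., Borgan, {\O}., Gill, R.\,D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Breslow, N.\,E. and Wellner, J.\,A. (2007). Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression. \emph{Scand. J. Statist.} 34, 86--102.
\item Castelli, V. and Cover, T.\,M. (1996). The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. \emph{IEEE Trans. Inform. Theory} 42, 2102--2117.
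\item Cox, D.\,R. (1972). Regression models and life-tables. \emph{J. Roy. Statist. Soc. B} 34, 187--220.
\item Detais, A. and Dupuy, J.-F. (2008). Maximum likelihood estimation in a partially observed stratified regression model with censored data. arXiv:0805.0745.
\item Dupuy, J.-F. and Leconte, E. (2009). A study of regression calibration in a partially observed stratified Cox model. \emph{J. Statist. Plann. Inference} 139, 317--328.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econom. Stud.} 49, 403--409.
\item Gail, M.\,H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika} 71, 431--444.
\item Gill, R.\,D. and Levit, B.\,Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
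\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.
\item Horowitz, J.\,L. (1999). Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. \emph{Econometrica} 67, 1001--1028.
\item Kallus, N. and Mao, X. (2020). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.
\item Nan, B., Emond, M.\,J. and Wellner, J.\,A. (2004). Information bounds for Cox regression models with missing data. \emph{Ann. Statist.} 32, 723--753.
\item Ridder, G. and Woutersen, T.\,M. (2003). The singularity of the information matrix of the mixed proportional hazard model. \emph{Econometrica} 71, 1579--1589.
\item Robins, J.\,M., Rotnitzky, A. and Zhao, L.\,P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
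\item Stensrud, M.\,J. (2017). Interpreting hazard ratios: insights from frailty models. arXiv:1701.06014.
\item Tao, R., Zeng, D. and Lin, D.-Y. (2020). Optimal designs of two-phase studies. \emph{J. Amer. Statist. Assoc.} 115, 1946--1959.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\item Zhang, Y., Chakrabortty, A. and Bradic, J. (2021). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. arXiv:2104.06667.
\end{list}
\end{document}
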